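\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\match}{\mathcal{M}}
\newcommand{\sch}{\mathbf{e}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Tmix}{T^{\mathrm{mix}}}
\newcommand{\tv}[1]{\lVert #1\rVert_{\mathrm{TV}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|D_{#1}\rangle\langle D_{#2}|}

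\title{\textbf{A Short Proof That KMP Mixing Is Uniform\\ in the Number of Particles}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Liu, Qin, Schulman, Song, Yao, and Zhao proved that the
Kipnis--Marchioro--Presutti (KMP) chain on a connected unweighted $d$-vertex
graph mixes to total variation error $\varepsilon$ in
$O(\gamma^{-1}(\log d+\log(1/\varepsilon)))$ steps for every number $t$ of
particles, where $\gamma$ is the spectral gap of a single particle.
We give a short, elementary and self-contained proof that treats all $t$ at once.
A variance computation brings two copies of the chain within expected distance
$2t\rho$, with $\rho$ exponentially small. We then make their difference follow
a path to zero that is fixed in advance. At equilibrium this costs at most $d/t$
per step and per unit of distance, so $t$ cancels.
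The same inequality recovers their bounds for the continuous and parallel KMP
chains, for coordinate hit-and-run on the standard simplex, and for parallel Kac
twirling on the symmetric subspace.
\end{abstract}

\section{Introduction}

The KMP process~\cite{KMP82} is a basic model of a conserved quantity that
spreads through local random exchanges. In its discrete form, $t$ identical
particles occupy the $d$ vertices of a graph. A step picks a uniformly random
edge, pools the particles at its two ends, and divides them again, all divisions
being equally likely. One particle alone performs a lazy random walk, whose
spectral gap we call $\gamma$. How much longer do $t$ particles take to reach
equilibrium?

For the exclusion process, Oliveira~\cite{Oli13} showed that the mixing time
exceeds that of one particle by at most a factor $O(\log d)$. For KMP,
Smith~\cite{Smi14,Smi13} obtained the bound $O(\gamma^{-1}\log d)$ for the
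continuous-mass chain on complete graphs and on Cayley graphs. On general graphs,
Pymar and Rivera~\cite{PR26} bounded the discrete mixing time by $O(\log(d+t))$
times a meeting time, and Kim, Quattropani, and Sau~\cite{KQS25} showed that the
spectral gap is of order $\gamma$. Chen et al.~\cite{CLQ26} then proved a mixing
bound with no dependence on $t$, and applied it to geometric sampling and to the
parallel Kac's walk.

Their proof, the only one we know of, has two regimes. For $t\le d^{1000}$ it
passes through a labeled chain and the spectrum of the two-particle chain, and
invokes the gap comparison of~\cite{KQS25}. For larger $t$ it adds a concentration
argument and Smith's coupling, which is organized around a sequence of vertex
partitions built backward in time. In this note we replace all of this by three
short lemmas that hold for every $t$.

\subsection{Main Results}

Apart from the explicit constants in their formal versions, the next two theorems
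are due to Chen et al.~\cite{CLQ26}. Our contribution is the proof.

\begin{theorem}[Informal version of Theorem~\ref{thm:main} and Remark~\ref{rmk:single}]
On a connected unweighted $d$-vertex graph, the KMP chain with any number of
particles mixes to error $\varepsilon$ in
$O(\gamma^{-1}(\log d+\log(1/\varepsilon)))$ steps. At error $1/4$, this is at most
$O(\log d)$ single-particle mixing times.
\end{theorem}

The argument is unchanged if each step updates a matching instead of one edge.
As a result, the other headline bounds of~\cite{CLQ26} need no further mixing
analysis.

\begin{theorem}[Informal version of Corollary~\ref{cor:char} and Theorem~\ref{thm:kac}]
Coordinate hit-and-run on the standard simplex in $\R^n$ has worst-case mixing time
$O(n(\log n+\log(1/\varepsilon)))$. For even $d$ and all $t$, the twirl by
$O(\log d+\log(1/\varepsilon))$ steps of the parallel Kac's walk is within
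$\varepsilon$ of the Haar twirl on inputs in the symmetric subspace of
$(\CC^d)^{\otimes t}$.
\end{theorem}

\subsection{Proof Overview}

We follow the familiar plan of first bringing two copies close and then making
them equal~\cite{RR02,MS10,Smi14,CLQ26}. One copy starts anywhere, the other is
stationary, and each stage lasts $k$ steps.

\paragraph{Contraction.}
Given suitable auxiliary randomness, the particles move independently according
to a random stochastic matrix $B$. This is the conditional product structure
of~\cite{CLQ26}; see also~\cite{CQS26}. The analysis in~\cite{CLQ26} follows
differences of \emph{rows} of $B$, which need not shrink in a single step. We
follow the \emph{columns}. A column evolves as the hidden parameter model of
De Masi, Ferrari, and Gabrielli~\cite{DFG24}, and its variance contracts in
expectation at every step. That observation belongs to Kim, Quattropani, and
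Sau~\cite[Eq.~(1.18)]{KQS25}, and we reprove it in a few lines. It brings the two
copies within expected $\ell_1$ distance $2t\rho$, where $\rho\le d\,\e^{-\gamma k/3}$.

\paragraph{Coalescence along a prescribed difference.}
The main simplification is in the second stage. We reveal the edges to be updated
and regard the difference of the two copies as a signed load on each vertex. We
carry all loads along these edges to one vertex, where they cancel. This prescribes
the difference at every time, so there is no random discrepancy to control. At an
edge holding $m$ particles, keeping to the prescription means coupling uniform
variables on two integer intervals. If the initial distance is $h$, this fails with
probability at most $h/(m+1)$. At equilibrium, $1/(m+1)$ has mean exactly
$(d-1)/(t+d-1)$, and this cancels the factor $t$ from the first stage.

Steering a difference to zero on a fixed timetable is a known idea for diffusions,
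where it underlies coupling by change of measure~\cite{ATW06}. Revealing the edges
in advance is taken from Smith~\cite{Smi14}. So is the idea of reusing the
contraction estimate to show that these edges are well
connected~\cite[Lemma~7 of the arXiv version]{Smi13}.

\subsection{Discussion and Future Work}

We have not optimized constants. Our basic estimate, Proposition~\ref{prop:master},
carries a factor $\sqrt k$ because the second stage pays at every step. This is
harmless in all the settings of~\cite{CLQ26}, where $1/\gamma$ is polynomial in $d$.
If edges are drawn with arbitrary weights, the estimate gives only
$O(\gamma^{-1}\log(d/(\gamma\varepsilon)))$. It would be interesting to remove the
extra $\log(1/\gamma)$ with an equally short argument.

\paragraph{Organization.}
Sections~\ref{sec:prelim} and~\ref{sec:kmp} set up notation and the model.
Section~\ref{sec:mixing} proves the main theorem. Sections~\ref{sec:continuous}
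and~\ref{sec:kac} derive the continuous and the quantum consequences.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic notations.}
Throughout, $d\ge2$ and $t\ge1$ are integers, $[d]=\{1,\dots,d\}$,
$\N=\{0,1,\dots\}$, and logarithms are natural. The $i$-th standard basis vector is
$\one_i$. For $\theta\in\R^d$, put $\bar\theta=\frac1d\sum_i\theta_i$ and
\[
    V(\theta)=\sum_{i=1}^d(\theta_i-\bar\theta)^2\le\|\theta\|_2^2\enspace.
\]

\paragraph{Probability theory.}
The distance $\tv{\mu-\mu'}=1-\sum_z\min\{\mu(z),\mu'(z)\}$ is jointly convex. It
is the least probability of disagreement over all couplings of $\mu$ and $\mu'$,
and a coupling attaining it is called \emph{maximal}. For nonempty finite sets
$I$ and $J$,
\begin{equation}\label{eq:uniform}
    \tv{\Unif(I)-\Unif(J)}
    =1-\frac{|I\cap J|}{\max\{|I|,|J|\}}
    \le\frac{|I\triangle J|}{|I|}\enspace.
\end{equation}

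\paragraph{Markov chain.}
For a transition matrix $M$ with stationary distribution $\pi$, the quantity
$\delta(k)=\max_x\tv{M^k(x,\cdot)-\pi}$ is nonincreasing in $k$. The mixing time is
$\Tmix(\varepsilon)=\min\{k:\delta(k)\le\varepsilon\}$.

\section{The KMP Process}\label{sec:kmp}

This section defines the sequential and parallel chains together, and recalls
how to view their particles as conditionally independent.

\subsection{The KMP Chain on General Graphs}

Let $\Delta=\{x\in\N^d:\sum_ix_i=t\}$ and $\pi=\Unif(\Delta)$. For a pair
$e=\{i,j\}$, write $m_e(x)=x_i+x_j$. The \emph{$e$-fiber} of $x$ consists of the
$m_e(x)+1$ configurations that agree with $x$ outside $e$. The update $P_e$
replaces $x$ by a uniform element of its $e$-fiber. The fibers partition $\Delta$,
so $\pi P_e=\pi$. Each fiber contains exactly one configuration with $x_i=0$, and
therefore
\begin{equation}\label{eq:fibers}
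    \E_{Y\sim\pi}\left[\frac1{m_e(Y)+1}\right]
    =\frac{\text{number of $e$-fibers}}{|\Delta|}
    =\frac{\binom{t+d-2}{d-2}}{\binom{t+d-1}{d-1}}
    =\frac{d-1}{t+d-1}\enspace.
\end{equation}

\begin{definition}[KMP chains]\label{def:kmp}
Fix $b\ge1$, and let $\match$ be a random set of $b$ disjoint pairs in $[d]$. The
chain driven by $\match$ draws a fresh copy of $\match$ at each step and updates all
of its pairs. Its transition matrix is $M=\E\prod_{e\in\match}P_e$.
\begin{itemize}
    \item In the \emph{KMP chain on a graph} $G=([d],E)$, we have $b=1$ and the
    pair is uniform in $E$.
    \item In the \emph{parallel KMP chain}, $d$ is even, $b=d/2$, and $\match$ is a
    uniform perfect matching.
\end{itemize}
\end{definition}

For $t=1$, the matrix $M$ equals
$I-\frac12\E\sum_{\{i,j\}\in\match}(\one_i-\one_j)(\one_i-\one_j)^{\intercal}$,
an average of orthogonal projections. Its spectral gap $\gamma\in[0,1]$ is thus the
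largest constant such that
\begin{equation}\label{eq:gap}
    \frac12\,\E\sum_{\{i,j\}\in\match}(\theta_i-\theta_j)^2\ge\gamma\,V(\theta)
    \qquad\text{for all }\theta\in\R^d\enspace.
\end{equation}

Fix $k\ge1$ and set $N=bk$. Listing the pairs used in $k$ steps, one matching after
another, gives a random \emph{schedule} $\sch=(e_1,\dots,e_N)$. With
$Q_\sch=P_{e_1}\cdots P_{e_N}$, we have $M^k=\E\,Q_\sch$ and $\pi Q_\sch=\pi$.

\subsection{Conditional Product Structure}

For $e=\{i,j\}$ with $i<j$ and $p\in(0,1)$, let $A_{e,p}$ be the following
$d\times d$ stochastic matrix. A particle at either end of $e$ goes to $i$ with
probability $p$ and to $j$ with probability $1-p$, and a particle elsewhere stays put.
The beta integral gives
\[
    \int_0^1\binom mr p^r(1-p)^{m-r}\,\mathrm dp=\frac1{m+1}
    \qquad(0\le r\le m)\enspace.
\]
So $P_e$ can be performed by drawing $p$ uniformly and then moving all particles
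independently according to $A_{e,p}$. Repeating this along the schedule yields the
following representation.

\begin{observation}\label{obs:product}
Let $p_1,\dots,p_N$ be uniform on $(0,1)$, independent of each other and of $\sch$,
and put
\[
    B=A_{e_1,p_1}\cdots A_{e_N,p_N}\enspace.
\]
Given $B$, move the particles of $x\in\Delta$ independently, sending a particle at
$a$ to a vertex with law $B(a,\cdot)$. Averaged over $B$, the resulting
configuration has law $M^k(x,\cdot)$.
\end{observation}

\section{Mixing Time of the KMP Chain}\label{sec:mixing}

We treat contraction in Section~\ref{sec:contraction} and coalescence in
Section~\ref{sec:coalescence}, and combine them in Section~\ref{sec:conclusion}.
Both stages are governed by one number $\rho$, which measures how much the rows of
$B$ fail to overlap:
\[
    \beta(B)=1-\sum_{j=1}^d\min_{a\in[d]}B(a,j)\in[0,1]\enspace,
    \qquad \rho=\E\,\beta(B)\enspace.
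\]

\subsection{The Contraction Stage}\label{sec:contraction}

The first lemma rests on the variance computation of~\cite{KQS25}.

\begin{lemma}\label{lem:rho}
We have $\rho\le d\,\e^{-\gamma k/3}$.
\end{lemma}

\begin{proof}
Let $A=\prod_{e\in\match}A_{e,p_e}$ be the random matrix of one step, and let
$\theta$ be a column vector. For each $e=\{i,j\}\in\match$, multiplication by $A$
replaces both $\theta_i$ and $\theta_j$ by $p_e\theta_i+(1-p_e)\theta_j$. For
uniform $p$,
\[
    2\,\E\bigl(p\theta_i+(1-p)\theta_j\bigr)^2
    =\tfrac23(\theta_i^2+\theta_i\theta_j+\theta_j^2)
    =\theta_i^2+\theta_j^2-\tfrac13(\theta_i-\theta_j)^2\enspace.
\]
If $\bar\theta=0$, then \eqref{eq:gap} gives
\[
    \E\,V(A\theta)\le\E\|A\theta\|_2^2
    =V(\theta)-\frac13\,\E\sum_{\{i,j\}\in\match}(\theta_i-\theta_j)^2
    \le\e^{-2\gamma/3}\,V(\theta)\enspace.
\]
The bound $\E\,V(A\theta)\le\e^{-2\gamma/3}V(\theta)$ extends to all $\theta$,
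because $A$ fixes constant vectors and $V$ ignores them. Now $B$ is a product of $k$
independent copies of $A$. Applying them to $\one_j$ from right to left shows that
the column $\theta^j=B\one_j$ satisfies $\E\,V(\theta^j)\le\e^{-2\gamma k/3}$. The
column means of a stochastic matrix sum to $1$, so
\[
    \beta(B)=\sum_{j=1}^d\Bigl(\overline{\theta^j}-\min_a\theta^j_a\Bigr)
    \le\sum_{j=1}^d\sqrt{V(\theta^j)}\enspace.
\]
Taking expectations and using Jensen's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:close}
For each $x\in\Delta$, there is a coupling of $X\sim M^k(x,\cdot)$ and $Y\sim\pi$
with $\E\|X-Y\|_1\le2t\rho$.
\end{lemma}

\begin{proof}
Draw $y\sim\pi$ independently of $B$, and pair the $t$ particles of $x$ with those
of $y$. Given $B$ and $y$, move different pairs independently, moving a pair located
at $(a,a')$ by a maximal coupling of $B(a,\cdot)$ and $B(a',\cdot)$. By
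Observation~\ref{obs:product}, the resulting configurations $X$ and $Y$ have laws
$M^k(x,\cdot)$ and $\pi M^k=\pi$. A pair ends apart with conditional probability
$1-\sum_j\min\{B(a,j),B(a',j)\}\le\beta(B)$, and $\|X-Y\|_1$ is at most twice the
number of pairs that end apart.
\end{proof}

\subsection{The Coalescence Stage}\label{sec:coalescence}

A \emph{route} of a schedule $\sch$ is a sequence of vertices $w(0),\dots,w(N)$ in
which, for each $s$, either $w(s)=w(s-1)$ or $\{w(s-1),w(s)\}=e_s$. A vertex $o$ is
a \emph{hub} if every vertex is the start of a route ending at $o$. If $\beta(B)<1$,
then some column of $B$ is entirely positive. Expanding the matrix product shows
that the index of this column is a hub. Hence
\begin{equation}\label{eq:hub}
    \Pr[\sch\text{ has no hub}]\le\Pr[\beta(B)=1]\le\rho\enspace.
\end{equation}

For a fixed schedule $\sch$ and $y\in\Delta$, let $(Y^{(s)})_{s=0}^N$ start at $y$
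and apply $P_{e_s}$ at time $s$. Define
\[
    L_\sch(y)=\sum_{s=1}^N\E\left[\frac1{m_{e_s}(Y^{(s-1)})+1}\right]\enspace.
\]
The next lemma is the key step. It needs no assumption on $t$, on the distance
between the two configurations, or on the number of particles at any vertex.

\begin{lemma}\label{lem:shift}
If $\sch$ has a hub, then for all $x,y\in\Delta$,
\[
    \tv{Q_\sch(x,\cdot)-Q_\sch(y,\cdot)}\le\|x-y\|_1\cdot L_\sch(y)\enspace.
\]
\end{lemma}

\begin{proof}
Fix a hub. For each vertex $a$, choose a route $w_a$ from $a$ to this hub, and
define the deterministic integer vectors
\[
    v^{(s)}=\sum_{a=1}^d(x_a-y_a)\,\one_{w_a(s)}\qquad(0\le s\le N)\enspace.
\]
Then $v^{(0)}=x-y$ and $\|v^{(s)}\|_1\le\|x-y\|_1$. Also $v^{(N)}=0$, since all the
routes end at the hub and $\sum_a(x_a-y_a)=0$. Finally, $v^{(s)}$ and $v^{(s-1)}$
agree outside $e_s$ and have the same sum on $e_s$.

Let $(X^{(s)})$ follow the same schedule from $x$. We couple it with $(Y^{(s)})$ one
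update at a time, trying to maintain
\begin{equation}\label{eq:track}
    X^{(s)}=Y^{(s)}+v^{(s)}\enspace.
\end{equation}
This holds at time $0$. Condition on the past, and suppose that it has held through
time $s-1$. Write $e_s=\{i,j\}$, $v=v^{(s)}$ and $m=m_{e_s}(Y^{(s-1)})$. Whatever the
outcome of the update, $X^{(s)}$ and $Y^{(s)}+v$ agree outside $e_s$, and both have
sum $m+v_i+v_j\ge0$ on $e_s$. So \eqref{eq:track} holds as soon as
$Y^{(s)}_i=X^{(s)}_i-v_i$. These two variables must be uniform on
\[
    I=\{0,\dots,m\}\qquad\text{and}\qquad J=\{-v_i,\dots,m+v_j\}\enspace,
\]
respectively. Comparing endpoints gives $|I\triangle J|\le|v_i|+|v_j|\le\|x-y\|_1$.
We couple the two variables maximally. By \eqref{eq:uniform}, they differ with
probability at most $\|x-y\|_1/(m+1)$. After a first failure, the chains continue
independently.

Summing over the time of the first failure, the probability that \eqref{eq:track}
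ever fails is at most $\|x-y\|_1L_\sch(y)$. If it never fails, then
$X^{(N)}=Y^{(N)}$, because $v^{(N)}=0$.
\end{proof}

\subsection{Mixing Uniformly in the Number of Particles}\label{sec:conclusion}

We now run the two stages in succession.

\begin{proposition}\label{prop:master}
For every chain in Definition~\ref{def:kmp} and all $t,k\ge1$,
\[
    \delta(2k)\le d\sqrt{3bk}\;\e^{-\gamma k/6}\enspace.
\]
\end{proposition}

\begin{proof}
Fix $x\in\Delta$, take $(X,Y)$ from Lemma~\ref{lem:close}, and draw an independent
schedule $\sch$ for the next $k$ steps. Then $M^{2k}(x,\cdot)=\E\,Q_\sch(X,\cdot)$
and $\pi=\E\,Q_\sch(Y,\cdot)$. Along any fixed schedule, a chain started from $\pi$
has law $\pi$ at all times. So \eqref{eq:fibers} gives $\E\,L_\sch(Y)\le N(d-1)/t$.
Using convexity, then \eqref{eq:hub} and Lemma~\ref{lem:shift} with
$\min\{1,z\}\le\sqrt z$, and then Cauchy--Schwarz, we get
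\begin{align*}
    \tv{M^{2k}(x,\cdot)-\pi}
    &\le\E\,\tv{Q_\sch(X,\cdot)-Q_\sch(Y,\cdot)}\\
    &\le\rho+\E\sqrt{\|X-Y\|_1\,L_\sch(Y)}
    \;\le\;\rho+\sqrt{2t\rho\cdot\frac{N(d-1)}t}\enspace.
\end{align*}
The number of particles cancels. As $\rho\le1$, the right side is at most
$\bigl(1+\sqrt{2N(d-1)}\bigr)\sqrt\rho$. This is at most $\sqrt{3Nd\rho}$, since
$(1+\sqrt{2z})^2\le3(1+z)$ for $z\ge0$. Now substitute $N=bk$ and apply
Lemma~\ref{lem:rho}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a connected unweighted graph on $d\ge2$ vertices, with single-particle
spectral gap $\gamma$. For all $t\ge1$ and $\varepsilon\in(0,1)$, the $t$-particle
KMP chain on $G$ satisfies
\[
    \Tmix(\varepsilon)
    \le2\left\lceil\frac{12}\gamma\log\frac{5d^3}\varepsilon\right\rceil
    =O\left(\frac1\gamma\bigl(\log d+\log(1/\varepsilon)\bigr)\right)\enspace.
\]
\end{theorem}

\begin{proof}
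Cauchy--Schwarz along a simple path from $a$ to $a'$ gives
$(\theta_a-\theta_{a'})^2\le d\sum_{\{i,j\}\in E}(\theta_i-\theta_j)^2$. Hence
$V(\theta)\le d^2\sum_{\{i,j\}\in E}(\theta_i-\theta_j)^2$. Since $2|E|\le d^2$, it
follows from \eqref{eq:gap} that $\gamma\ge d^{-4}$. Therefore
$k\le(6/\gamma)\,\e^{\gamma k/6}\le6d^4\e^{\gamma k/6}$, and
Proposition~\ref{prop:master} with $b=1$ yields
$\delta(2k)\le5d^3\e^{-\gamma k/12}$.
\end{proof}

\begin{remark}\label{rmk:single}
Let $T_1\ge1$ be the single-particle mixing time at error $1/4$. The standard
inequality $T_1\ge(1/\gamma-1)\log2$ for reversible chains~\cite[Theorem~12.5]{LP17}
gives $1/\gamma\le3T_1$. Thus
$\Tmix(\varepsilon)=O(T_1(\log d+\log(1/\varepsilon)))$ for every $t$.
\end{remark}

\section{The Continuous KMP Chain}\label{sec:continuous}

As in~\cite{CLQ26}, we reach the continuous chain by letting $t\to\infty$, and then
specialize to a star. The \emph{continuous KMP chain} on $G$ lives on
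$\Sigma=\{u\in\R_{\ge0}^d:\sum_iu_i=1\}$. A step draws a uniform edge $\{i,j\}$ and a
uniform $p\in(0,1)$, and replaces $(u_i,u_j)$ by $(u_i+u_j)\cdot(p,1-p)$. Started
from the row vector $u$, its state after $k$ steps is $uB$.

\begin{theorem}\label{thm:continuous}
The bound of Theorem~\ref{thm:main} also holds for the continuous KMP chain on $G$,
with the uniform distribution $\mu$ on $\Sigma$ in place of $\pi$.
\end{theorem}

\begin{proof}
Let $k=2\lceil12\gamma^{-1}\log(5d^3/\varepsilon)\rceil$ and fix $u\in\Sigma$. Choose
$t$-particle configurations $x^t$ with $x^t/t\to u$, and obtain $X^t$ from $x^t$ as
in Observation~\ref{obs:product}. Given $B$, the vector $X^t/t$ has mean $x^tB/t$,
and its coordinates have variance at most $1/t$. So $X^t/t$ converges in law to $uB$.
If $Y^t$ is a uniform $t$-particle configuration, then $Y^t/t$ converges in law to
$\mu$, by Riemann sums. For continuous $f:\Sigma\to[0,1]$, Theorem~\ref{thm:main}
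gives $|\E f(X^t/t)-\E f(Y^t/t)|\le\varepsilon$. In the limit,
$|\E f(uB)-\int f\,\mathrm d\mu|\le\varepsilon$. The supremum of the left side over
such $f$ is the total variation distance.
\end{proof}

Let $S_n=\{u\in\R^n_{\ge0}:\sum_iu_i\le1\}$. \emph{Coordinate hit-and-run} picks a
uniform coordinate direction and jumps to a uniform point of the chord of $S_n$
through the current point in that direction.

\begin{corollary}\label{cor:char}
For $n\ge2$ and $\varepsilon\in(0,1)$, coordinate hit-and-run on $S_n$ satisfies
$\Tmix(\varepsilon)\le2\lceil24n\log(5(n+1)^3/\varepsilon)\rceil$.
\end{corollary}

\begin{proof}
Add the slack coordinate $u_0=1-\sum_{i=1}^nu_i$. A move in direction $i$ splits
$u_0+u_i$ uniformly, so this is the continuous KMP chain on the star with center $0$
and $n$ leaves. The Laplacian of the star has eigenvalues $0$, $1$ and $n+1$, whence
$\gamma=1/(2n)$. Apply Theorem~\ref{thm:continuous}.
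\end{proof}

\section{Parallel Kac's Walk on the Symmetric Subspace}\label{sec:kac}

In this section $d$ is even. We first apply Proposition~\ref{prop:master} to
perfect matchings. We then transfer the result to the twirling channel through the
correspondence found in~\cite{CLQ26}, which we derive from Schur's lemma.

\begin{corollary}\label{cor:parallel}
The parallel KMP chain satisfies $\delta(k)\le d^2\e^{-k/96}$ for all $t\ge1$ and
$k\ge0$.
\end{corollary}

\begin{proof}
Each pair lies in $\match$ with probability $1/(d-1)$, and
$\sum_{i<j}(\theta_i-\theta_j)^2=d\,V(\theta)$. So $\gamma\ge1/2$ by \eqref{eq:gap}.
Proposition~\ref{prop:master} and $k\le12\e^{k/12}$ give
$\delta(2k)\le\sqrt{18d^3}\,\e^{-k/24}$, which is also true for $k=0$. By monotonicity,
$\delta(k)\le\sqrt{18d^3}\,\e^{-(k-1)/48}\le d^4\e^{-k/48}$. Finally,
$\delta(k)\le\sqrt{\delta(k)}$.
\end{proof}

One step of the \emph{parallel Kac's walk}~\cite{LQS26} is a random unitary $K$ on
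$\CC^d$. It applies independent Haar elements of $\mathrm U(2)$ to the coordinate
pairs in $\match_0=\{\{1,2\},\dots,\{d-1,d\}\}$, and then permutes the coordinates
uniformly at random. Let $\Phi(O)=\E[K^{\otimes t}O(K^\dagger)^{\otimes t}]$, and
define $\Phi_{\mathsf{Haar}}$ in the same way with $K$ Haar distributed on
$\mathrm U(d)$. The symmetric subspace $\vee^t\CC^d$ has the orthonormal basis
$\{\ket{D_x}\}_{x\in\Delta}$, where $\ket{D_x}$ is the normalized sum of the basis
strings in which each symbol $i$ occurs $x_i$ times.

We use two textbook facts. First, $\vee^m\CC^r$ is an irreducible representation of
$\mathrm U(r)$. Second, suppose that a compact group acts unitarily on a direct sum
of pairwise inequivalent irreducible spaces $H_m$, with orthogonal projections
$\Pi_m$. By Schur's lemma, the Haar average of the conjugates of an operator $O$ is
then $\sum_m\Tr[\Pi_mO]\,\Pi_m/\dim H_m$.

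\begin{theorem}\label{thm:kac}
Let $d$ be even, $t\ge1$ and $k\ge0$. For every finite-dimensional auxiliary space
$R$ and every state $\sigma$ on $\vee^t\CC^d\otimes R$, we have in trace norm
\[
    \bigl\|(\Phi^{k+1}\otimes\mathrm{id})(\sigma)
    -(\Phi_{\mathsf{Haar}}\otimes\mathrm{id})(\sigma)\bigr\|_1
    \le2d^2\e^{-k/96}\enspace.
\]
\end{theorem}

\begin{proof}
Say that a channel \emph{has matrix} $T$ if it sends $\kb x{x'}$ to $0$ for $x\ne x'$,
and sends $\kb xx$ to $\sum_yT(x,y)\kb yy$. By the two facts, $\Phi_{\mathsf{Haar}}$
has the matrix whose rows all equal $\pi$.

For $m\in\N^{d/2}$ with sum $t$, let $H_m$ be the span of those $\ket{D_x}$ with
$x_{2l-1}+x_{2l}=m_l$ for all $l$. View $\vee^t\CC^d$ as the homogeneous polynomials
of degree $t$, so that $\ket{D_x}$ is a multiple of the monomial with exponent $x$.
Then $H_m\cong\bigotimes_l\vee^{m_l}\CC^2$, which is irreducible under
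$\mathrm U(2)^{d/2}$. These spaces are pairwise inequivalent, because a unit scalar
$z$ in the $l$-th block acts on $H_m$ as $z^{m_l}$. Hence averaging over the blocks
has matrix $P_0=\prod_{e\in\match_0}P_e$.

A permutation $\tau$ of the coordinates permutes the vectors $\ket{D_x}$. Let
$S_\tau$ be the corresponding permutation matrix on $\Delta$, and let $S=\E\,S_\tau$
for uniform $\tau$. Then $\Phi$ has matrix $P_0S$. Since $S=S_\tau^{-1}S$, and a random
relabeling of $\match_0$ is a uniform perfect matching,
\[
    SP_0S=\E[S_\tau P_0S_\tau^{-1}]\,S=MS\enspace,
\]
where $M$ is the parallel KMP chain. By induction, $\Phi^{k+1}$ has matrix
$T=(P_0S)^{k+1}=P_0M^kS$. As $P_0$ and $S$ are stochastic and $\pi S=\pi$, every row
of $T$ is within $\delta(k)$ of $\pi$ in total variation.

Write $\sigma=\sum_{x,x'}\kb x{x'}\otimes\sigma_{x,x'}$. The operators $\sigma_{x,x}$
are positive semidefinite, and their traces sum to $1$. The difference of the two
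outputs is
\[
    \sum_{x,y}\bigl(T(x,y)-\pi(y)\bigr)\,\kb yy\otimes\sigma_{x,x}\enspace,
\]
which has trace norm at most $2\delta(k)$. Corollary~\ref{cor:parallel} completes
the proof.
\end{proof}

\end{document}
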